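# A Short Proof for Maximum Satisfiability with a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Max-ℓSAT-CC, one is given non-negatively weighted clauses of at most $\ell$ literals and seeks to satisfy as much weight as possible while making at most $k$ variables true. Bläser, Heynen, and Manthey showed that the ratio $1-(1-\frac1\ell)^\ell-\varepsilon$ is attainable in polynomial time for every fixed $\varepsilon>0$. We give a short proof of their theorem. Starting from an optimum of the linear relaxation, we change one entry at a time without decreasing a single quotient of two expectations. This rule both rounds the solution and enforces the cardinality constraint. The algorithm is deterministic, and its analysis uses no tail bounds, no probability amplification, and no small probability spaces.

*Key words:* approximation algorithms, satisfiability, cardinality constraints, deterministic rounding

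## 1 Introduction

Consider Boolean variables $b_1,\ldots,b_n$ and clauses $c_1,\ldots,c_m$ with non-negative rational weights $w_1,\ldots,w_m$. A clause is a set of literals $b_i$ or $\overline b_i$, and it is satisfied if one of them is true. The *value* of an assignment is the total weight of the clauses it satisfies. Max-SAT asks for an assignment of largest value.

In Max-SAT-CC, the input also contains an integer $k\ge0$, and only assignments with at most $k$ true variables are admitted. We write OPT for the largest value among these. An algorithm has approximation ratio $\alpha$ if it always returns an admitted assignment of value at least $\alpha\cdot\mathrm{OPT}$. Max-ℓSAT-CC is the case in which no clause has more than $\ell$ literals. Throughout, let
$$\alpha_\ell=1-\Bigl(1-\frac1\ell\Bigr)^\ell .$$

### 1.1 Known and Related Results

Without the cardinality constraint, independent rounding of a linear relaxation gives the ratio $\alpha_\ell$, as shown by Goemans and Williamson [8]. With the constraint, Ageev and Sviridenko [1] obtained $\alpha_\ell$ for clauses without negations. Sviridenko [13] obtained $1-e^{-1}$ for arbitrary clauses and asked whether short clauses permit more. Hofmeister [9] treated the case $\ell=2$.

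Bläser, Heynen, and Manthey [2] reached $\alpha_\ell-\varepsilon$ for every $\ell$. They round independently, reject the outcome if it has far too many ones, and otherwise delete the surplus. A Chernoff bound controls rejection, Markov's inequality controls the value, a union bound combines the two, and repetition raises the success probability. They then outline a derandomization based on a small probability space, Chebyshev's inequality, and scaled weights.

Byrka et al. [4, Appendix G] give a simple randomized algorithm with ratio $1-e^{-1}-\varepsilon$ for arbitrary clauses. They avoid deletion by shrinking the fractional solution before rounding. Their rounding can still violate the constraint, and they control this event by a tail bound.

The ingredients of our proof have precedents as well. Fixing entries one at a time is the method of conditional expectations [12], and the averaging argument for a quotient is folklore. Frieze and Jerrum [7] combine value and balance in one random variable for Max Bisection. Chekuri and Quanrud [5] apply conditional expectations to rounding followed by repair. Bu et al. [3] round greedily with the expected violation of a cardinality constraint as an additive penalty. A relative loss of $O(1/\sqrt k)$ for deleting surplus elements is familiar from contention resolution [6, 10].

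### 1.2 New Results

Our contribution is a simpler proof of the main result of [2], directly in its deterministic form (Theorem 3). The approximation ratio is theirs.

We measure progress by *value per true variable*, where every assignment is charged for at least $k$ true variables. A fractional entry can always be rounded without lowering this quantity, and a surplus one can always be deleted without lowering it. Hence value and feasibility need no separate probability estimates, and there is no failure event to analyze or to derandomize. The entire cost of the constraint is one standard deviation in the initial denominator.

The proof occupies Sections 2 and 3. We keep the linear relaxation, the deletion property, and the exhaustive search for small $k$ as they appear in [2], together with the clause estimate of [8]. Both the deletion property and the clause estimate are proved below. Apart from elementary inequalities, we use only that an optimal rational solution of a feasible, bounded linear program with rational data can be found in polynomial time [11].

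Section 4, which is not needed for Theorem 3, recovers the general rounding theorem of [2] from the same argument.

## 2 Deterministic Rounding with Cardinality Constraint

Fix an integer $k\ge1$ and a function $f:\{0,1\}^n\to\mathbb R_{\ge0}$. For $p\in[0,1]^n$, write $\#(p)=\sum_i p_i$, and call $p$ *feasible* if $p\in\{0,1\}^n$ and $\#(p)\le k$. We say that $f$ has the *deletion property* if, in every $x\in\{0,1\}^n$ with $\#(x)=\kappa\ge1$, some 1 can be changed to 0 so that the new vector $x'$ satisfies $f(x')\ge(1-\frac1\kappa)f(x)$.

Let $\mathbb E_p$ denote expectation over a vector $X\in\{0,1\}^n$ with independent entries and $\Pr[X_i=1]=p_i$. Our potential is
$$\Phi(p)=\frac{F(p)}{G(p)},\qquad\text{where}\quad F(p)=\mathbb E_p[f(X)]\quad\text{and}\quad G(p)=\mathbb E_p\bigl[\max\{k,\#(X)\}\bigr].$$

A *move* changes a single entry of $p$, either from a fractional value to 0 or 1, or from 1 to 0.

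> **Algorithm 1** Rounding by Moves
>
> **Input:** $f$, $k$, and a starting vector $y\in[0,1]^n$
>
> 1. Set $p=y$.
> 2. While $p$ is not feasible, make a move that does not decrease $\Phi(p)$.
> 3. Return $x=p$.

**Lemma 1** *Let $f$ have the deletion property. From any $y\in[0,1]^n$, Algorithm 1 reaches, within $2n$ moves, a feasible $x$ with $f(x)\ge k\,\Phi(y)$.*

**PROOF.** We show that a suitable move exists whenever $p$ is not feasible.

Suppose that some $p_i$ is fractional, and let $p^0$ and $p^1$ arise by setting it to 0 and 1, respectively. Conditioning on $X_i$ gives
$$\Phi(p)=\frac{(1-p_i)F(p^0)+p_iF(p^1)}{(1-p_i)G(p^0)+p_iG(p^1)} .$$
This is a weighted average of $\Phi(p^0)$ and $\Phi(p^1)$, so one of the two is at least $\Phi(p)$.

Otherwise, $p$ is a 0/1 vector with $\kappa\ge k+1$ ones. The deletion property gives a move to a vector $p'$ with
$$\Phi(p')=\frac{f(p')}{\kappa-1}\ge\frac{f(p)}{\kappa}=\Phi(p).$$

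No entry can change more than twice. Thus the algorithm stops within $2n$ moves at a feasible $x$, and $f(x)/k=\Phi(x)\ge\Phi(y)$. □

**Theorem 2** *Let $f$ have the deletion property, and let $y\in[0,1]^n$ satisfy $\#(y)\le k$. Then Algorithm 1 returns a feasible $x$ with*
$$f(x)\ge\frac{F(y)}{1+1/\sqrt k}.$$

**PROOF.** Since $\#(y)\le k$, we have $\max\{k,\#(X)\}\le k+|\#(X)-\#(y)|$. When $X$ is drawn according to $y$, the sum $\#(X)$ has mean $\#(y)$ and variance $\sum_i y_i(1-y_i)\le k$. Its mean absolute deviation is at most its standard deviation, so
$$G(y)\le k+\sqrt k. \tag{1}$$
The claim now follows from Lemma 1. □

## 3 A Deterministic Approximation Algorithm for Max-ℓSAT-CC

We may discard clauses that contain a variable together with its negation, since restoring them can only improve the ratio. Identify assignments with vectors $x\in\{0,1\}^n$, and let $f(x)$ be the value of $x$.

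This function has the deletion property. Indeed, changing a true variable $b_i$ to false loses only clauses whose sole true literal is $b_i$. These sets of clauses are disjoint for the $\kappa$ true variables, so one of them has weight at most $f(x)/\kappa$.

For $y\in[0,1]^n$, put $y(b_i)=y_i$ and $y(\overline b_i)=1-y_i$. The linear relaxation is
$$
\begin{aligned}
\text{maximize}\quad&\sum_{j=1}^m w_jz_j\\
\text{subject to}\quad&z_j\le\sum_{u\in c_j}y(u)\quad\text{for } j=1,\ldots,m,\\
&\#(y)\le k,\quad y\in[0,1]^n,\quad z\in[0,1]^m .
\end{aligned}
$$
Every feasible assignment gives a solution of the same value, so the optimum is at least OPT.

> **Algorithm 2** Approximating Max-ℓSAT-CC
>
> **Input:** weighted clauses, $k$, and $\varepsilon>0$
>
> 1. If $k<1/\varepsilon^2$, try all feasible assignments and return the best.
> 2. Otherwise, compute an optimum $(y,z)$ of the relaxation and return the result of Algorithm 1 started at $y$.

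Step 1 is exact. For Step 2, independence gives, for all $p\in[0,1]^n$,
$$F(p)=\sum_{j=1}^m w_j\Bigl(1-\prod_{u\in c_j}\bigl(1-p(u)\bigr)\Bigr). \tag{2}$$
We estimate the products at $p=y$ as in [8]:
$$\prod_{u\in c_j}\bigl(1-y(u)\bigr)\le\Bigl(1-\frac1\ell\sum_{u\in c_j}y(u)\Bigr)^\ell\le\Bigl(1-\frac{z_j}{\ell}\Bigr)^\ell\le1-\alpha_\ell z_j .$$
The first step is the inequality of arithmetic and geometric means, after padding the product with ones to $\ell$ factors. The last holds because $t\mapsto(1-t/\ell)^\ell$ is convex on $[0,1]$ and agrees with $1-\alpha_\ell t$ at both endpoints. Hence $F(y)\ge\alpha_\ell\sum_jw_jz_j\ge\alpha_\ell\cdot\mathrm{OPT}$. Since $k\ge1/\varepsilon^2$, Theorem 2 yields
$$f(x)\ge\frac{\alpha_\ell}{1+\varepsilon}\cdot\mathrm{OPT}\ge(\alpha_\ell-\varepsilon)\cdot\mathrm{OPT}.$$

It remains to bound the running time. Step 1 examines at most $(n+1)^{1/\varepsilon^2}$ assignments. Step 2 solves one linear program and evaluates $\Phi$ at $O(n^2)$ vectors, each with $p_i\in\{0,1,y_i\}$ for all $i$. The numerator is given by (2). The denominator is $\sum_{s=0}^n\max\{k,s\}\cdot\Pr[\#(X)=s]$, where $\Pr[\#(X)=s]$ is the coefficient of $t^s$ in $\prod_i(1-p_i+p_it)$. Both can be computed exactly in polynomial time. This establishes the main theorem.

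**Theorem 3** *For every $\ell\ge1$ and every fixed $\varepsilon>0$, Algorithm 2 is a deterministic polynomial-time algorithm with approximation ratio $1-(1-\frac1\ell)^\ell-\varepsilon$ for Max-ℓSAT-CC with non-negative rational weights.*

## 4 General Objective Functions

Theorem 2 of [2] concerns "α-nice" classes of functions, for which $f$ can be evaluated efficiently but $F$ need not be. Its hypotheses imply those of the next theorem once $k$ is large enough, except in the trivial case $\alpha=0$. To avoid evaluating $F$, we start Algorithm 1 at a random 0/1 vector.

**Theorem 4** *Fix $\alpha,\varepsilon\in(0,1)$, and let $k\ge4/(\varepsilon\alpha)^2$ be an integer. Suppose that $f:[0,1]^n\to\mathbb R_{\ge0}$ can be evaluated in polynomial time and has the deletion property on $\{0,1\}^n$. Suppose further that we are given a vector $y$ that maximizes $f$ subject to $\#(y)\le k$ and satisfies $\mathbb E_y[f(X)]\ge\alpha f(y)$. Then a randomized polynomial-time algorithm finds, with probability at least $1-e^{-n}$, a feasible $x$ with $f(x)\ge(1-\varepsilon)\alpha f(y)$.*

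**PROOF.** We may assume $f(y)>0$. Draw $X$ according to $y$, and let $x$ be the result of Algorithm 1 started at $X$. Only 0/1 vectors occur, so each evaluation of $\Phi$ takes one evaluation of $f$.

Put $M=\max\{k,\#(X)\}$. Lemma 1 and $f(x)\le f(y)$ give
$$f(X)\le\frac Mk\,f(x)\le f(x)+\frac{M-k}{k}\,f(y).$$
Taking expectations and using (1), we obtain
$$\mathbb E[f(x)]\ge\Bigl(\alpha-\frac1{\sqrt k}\Bigr)f(y)\ge\Bigl(1-\frac\varepsilon2\Bigr)\alpha f(y).$$

Let $q$ be the probability that $f(x)\ge(1-\varepsilon)\alpha f(y)$. Then $\mathbb E[f(x)]\le(1-\varepsilon)\alpha f(y)+qf(y)$, so $q\ge\varepsilon\alpha/2$. The best of $\lceil2n/(\varepsilon\alpha)\rceil$ independent runs therefore misses the bound with probability at most $e^{-n}$. □
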